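# Heavy Traffic Analysis of a Horizontal Traffic Queue with Uniform Arrivals: Queue Length & a Stochastic LWR Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the horizontal traffic queue of Motie and Savla near its critical point, where car following is linear and the load is one. Arrival locations are uniform on the ring. For exponential travel distances, we prove that the diffusion-scaled vehicle density converges to a Lighthill–Whitham–Richards (LWR) equation with singular diffusion, driven by space-time white noise. The equation has a unique solution satisfying an energy condition. For speed laws in a critical window around the linear one, which includes sub- and super-linear power laws, convergence holds over the first busy period. For the linear law it holds for all time and, below critical load, in steady state. The limit is infinite dimensional, so the state space collapse known for processor sharing fails. Nevertheless, for the linear law and any bounded travel distance distribution, the queue length has the same heavy traffic limit as under processor sharing, in a time-integrated sense and in steady state.

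## 1 Introduction

We study the horizontal traffic queue (HTQ) introduced by Motie and Savla [16]. Vehicles join a ring road at Poisson times and leave it after covering a random distance. A vehicle at distance $y$ from its leader moves at speed $y^m$. Motie and Savla found the throughput for $m=1$, and their simulations point to a phase transition at that exponent.

Our motivation is a question from the conclusion of [16]. The HTQ can be viewed as a state-dependent processor sharing (PS) queue. Does it have measure-valued scaling limits, as the PS queue does, and are they related to the partial differential equations of traffic flow? We answer this at the diffusion scale, for uniformly distributed arrival locations.

Suppose first that travel distances are exponential with mean $1/\mu$. Give each vehicle mass $1/n$ and speed up time by $n^2$. Take the arrival rate to be $\mu$, and the equilibrium flow at density $n\rho$ to be $e^{f(\rho)/n}$, where $\rho f'(\rho)$ is bounded. We show that the vehicle density converges to the solution of

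$$
\partial_t\rho+(\partial_x+\mu)\Big(f(\rho)+\frac12\,\partial_x\frac1\rho\Big)=\sqrt{2\mu}\;\xi , \tag{1}
$$

where $\xi$ is space-time white noise. The choice $f(\rho)=\theta+\gamma\log\rho$ corresponds to $m=1-\gamma/n$, so (1) describes both sides of $m=1$. Convergence holds until the road first empties (Theorem 1). For $m=1$ it holds for all time, and for the stationary laws when $\theta>0$ (Theorem 2).

In a critical PS queue, the whole limiting state is a function of the workload. For (1), no smooth finite-dimensional family of profiles describes the density (Corollary 1). The queue length alone does collapse onto the workload. We prove this for $m=1$ and every bounded travel distance distribution, in a time-integrated sense and in steady state (Theorem 3).

The measure-valued fluid and diffusion limits of the PS queue are due to Gromoll, Puha and Williams [9] and Gromoll [8]. Lambert, Simatos and Zwart [14] obtained the queue length limit from branching processes. These proofs use the fact that all jobs are served at the same rate. In the HTQ, one vehicle behind a large gap can receive most of the service.

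On the traffic side, follow-the-leader models without entries or exits converge to the deterministic LWR equation [6, 11]. The gradient correction in (1) appears in formal expansions of the headway, as in [4]. Mandjes and Storm [15] derived Gaussian fluctuations for a model with finitely many road cells. Here the fluctuations are as large as the density itself, and the limit is nonlinear.

The deterministic diffusion with nonlinearity $1/\rho$ was derived from a zero-range process in [10]. Porous medium equations with additive white noise can be treated by monotonicity in $H^{-1}$; see [3, 5]. That estimate does not close for (1), because exits produce the term $\mu\,\partial_x(1/\rho)$ and we have no positive lower bound on $\rho$.

The proof of convergence has three main ingredients. First, an exact energy identity for the particle system controls the gaps. Comparing it with its mollified version, in the spirit of Minty's method, replaces a local equilibrium argument. Second, a two-point functional shows that empty stretches of road leave no extra term in the limit. This adapts the argument that a Bessel process of dimension above one needs no reflection term. Third, a homogeneous relative entropy cancels the exit term and gives uniqueness.

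Section 2 describes the model and the notion of solution. Section 3 contains the estimates on inter-vehicle distances. Section 4 identifies the limit and proves uniqueness. The limit theorems are in Section 5, and Section 6 concludes. The appendix states the less elementary standard results that we use.

### Notations

The ring is $\mathbb T=\mathbb R/\mathbb Z$, and integrals without limits are over $\mathbb T$. Let $\mathcal M$ be the space of finite nonnegative measures on $\mathbb T$, with the weak topology. For a function or measure $u$, let $u_\varepsilon$ be its spatial convolution with the Gaussian density of standard deviation $\varepsilon$. Positive constants $c,C$ may change from line to line, but do not depend on $n$ or on the small parameters $\varepsilon,\delta,\kappa$. For $a,b>0$, let
$$H(a,b):=a/b+b/a-2\ \ge\ \log^2(a/b).$$

## 2 The Critical Horizontal Traffic Queue Setup

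### 2.1 Vehicle dynamics

There are $N$ vehicles at distinct points $x_i\in\mathbb T$. Let $y_i$ be the distance from $x_i$ to the next vehicle, with $y_1=1$ if $N=1$. Vehicle $i$ has speed $v_i=V(y_i)$, where $V$ is positive, increasing and $C^1$ on $(0,1]$. The smallest gap does not decrease between arrivals and departures [16, Lemma 1], so vehicles never meet.

Arrivals are Poisson with rate $\lambda$, at independent uniform locations. Each vehicle leaves after traveling an independent distance with distribution $\psi$.

### 2.2 Critical scaling

Except in Section 5.3, $\psi$ is exponential with mean $1/\mu$, also for the initial vehicles. Thus vehicle $i$ exits at rate $\mu v_i$. (In [16], $\psi$ has bounded support; that case is the subject of Section 5.3.)

Fix $f\in C^1(0,\infty)$ with $\sup_\rho|\rho f'(\rho)|<\infty$. The $n$-th system has

$$
\lambda=\mu,\qquad V_n(y)=y\exp\Big(\frac1n f\Big(\frac1{ny}\Big)\Big),
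$$

and $V_n$ is increasing for large $n$. Define

$$
\rho^n_t:=\frac1n\sum_i\delta_{x_i(n^2t)},\qquad M^n_t:=\rho^n_t(\mathbb T)=\frac{N(n^2t)}n .
$$

The initial states are deterministic, and $\rho^n_0\to\rho_0$ in $\mathcal M$.

**Remark 1.** If $f(\rho)=\theta+\gamma\log\rho$, then $V_n(y)=e^{\theta/n}n^{-\gamma/n}y^{1-\gamma/n}$. Up to a time factor tending to one, this is the power law HTQ with $m=1-\gamma/n$ and $\lambda=\mu n^{\gamma/n}e^{-\theta/n}$. In particular, $f\equiv\theta$ is the linear HTQ with load $e^{-\theta/n}$.

### 2.3 Problem statement

Our objective is to find the limit of $\rho^n$. Let $B$ be a cylindrical Brownian motion on $L^2(\mathbb T)$ with respect to some filtration.

**Definition 1 (Solution).** Let $\rho$ be a continuous adapted $\mathcal M$-valued process. Put $M_t=\rho_t(\mathbb T)$ and $\mathcal O=\{t\ge0:M_t>0\}$. We call $\rho$ a *solution* of (1) if the following hold.

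(a) For a.e. $t\in\mathcal O$, $\rho_t$ has an a.e. positive density, and $1/\rho$ is integrable on compact subsets of $\mathcal O\times\mathbb T$.

(b) For smooth $w$, on every compact interval in $\mathcal O$,
$$
d\langle w,\rho\rangle=\int\Big[(w'-\mu w)f(\rho)-\frac{w''-\mu w'}{2\rho}\Big]dx\,dt+\sqrt{2\mu}\,dB(w).
$$

(c) (Energy condition.) For every $T$, in probability,
$$
\int_{\mathcal O\cap[0,T]}\int\big(\rho_\varepsilon\,(1/\rho)_\varepsilon-1\big)\,dx\,dt\to0\qquad\text{as }\varepsilon\to0 .
$$

A solution is *absorbed* if it vanishes after $\zeta:=\inf\{t:M_t=0\}$. When $f\equiv\theta$, it is *reflected* if $M$ is the Skorokhod reflection at zero of $M_0-\mu\theta t+\sqrt{2\mu}B_t(1)$.

The integrand in (c) is nonnegative by the Cauchy–Schwarz inequality.

It is convenient to invert $\partial_x+\mu$. Let $K(x)=e^{-\mu x}/(1-e^{-\mu})$ on $(0,1)$, extended periodically, and put $Q=K*\rho$. Then

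$$
\partial_xQ+\mu Q=\rho,\qquad \mu\int Q=M,\qquad cM\le Q\le CM. \tag{2}
$$

Condition (b) is equivalent to $dQ=-\big(f(\rho)+\frac12\partial_x(1/\rho)\big)dt+dZ$, where $Z=\sqrt{2\mu}\,K*B$. The noise $Z$ has the continuous spatial covariance $\Xi(z)=2\mu\int K(u)K(u+z)\,du$.

## 3 Inter-vehicle Distance Properties of the Critical Queue

In this section time is scaled by $n^2$, and we drop the superscript $n$. At a vehicle location, $Q$ denotes the average of its one-sided limits. Let $S(x)$ be $n$ times the distance from $x$ to the next vehicle. Put
$$
\rho_i=\frac1{ny_i},\qquad F_i=n\big(e^{f(\rho_i)/n}-1\big),
$$
so that $v_i=y_i(1+F_i/n)$. Let $F(x)=F_i$ on the $i$-th gap. On an empty road, $S=F=0$.

The integral of $2S$ over the $i$-th gap is $ny_i^2$. Hence

$$
\sum y_i^2=\frac2n\int S,\qquad \sum y_i(\rho_i+1/\rho_i)=M+2\int S. \tag{3}
$$

Since $|f(\rho)|\le C(1+|\log\rho|)$, for $\varepsilon\le1/2$ and all large $n$ (depending on $\varepsilon$) we have

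$$
|F_i|\le C(\rho_i+1/\rho_i)^{1/6},\qquad |F_i|\le C\log(1/\varepsilon)+C\varepsilon(\rho_i+1/\rho_i). \tag{4}
$$

For the second bound, distinguish whether $\rho_i+1/\rho_i$ exceeds $\varepsilon^{-2}$. Both bounds also hold for $|f(\rho_i)|$. By Jensen's inequality,

$$
\|F\|_2\le C\Big(M+\int S\Big)^{1/6}. \tag{5}
$$

We stop all processes and time integrals when $M$ exceeds $n$. Until then, $\sum v_i=1_{N>0}+O(n^{-5/6})$. Lemma 2 shows that this stopping occurs before a fixed time with probability $O(n^{-2})$, so it does not affect weak limits.

**Lemma 1 (Drift Identities).** Let $\mathcal A$ be the generator. For smooth $w$ and $g$,

$$
\mathcal A\int wQ=\int Sw'-\sum y_iF_iw(x_i)+n1_{N=0}\int w, \tag{6}
$$

$$
\begin{aligned}
\mathcal A\int gQ^2={}&2\int S(g'-\mu g)Q+\sum y_ig(x_i)-2\sum y_iF_i\,(gQ)(x_i)\\
&+\mu\int g\int K^2+\mu\sum v_i\int gK(\cdot-x_i)^2,
\end{aligned} \tag{7}
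$$

$$
\mathcal A\int QQ_\varepsilon=2\int S(\rho_\varepsilon-\mu Q_\varepsilon)-2\sum y_iF_iQ_\varepsilon(x_i)+\mu\Big(1+\sum v_i\Big)\int KK_\varepsilon. \tag{8}
$$

*Proof.* Let $u$ be $w$, $2gQ$ or $2Q_\varepsilon$, respectively. Adding or removing a vehicle at $z$ changes the functional by $\pm n^{-1}\int uK(\cdot-z)$ plus a quadratic term. The quadratic terms give the terms containing $K$ in (7) and (8).

Since $K'=\delta_0-\mu K$, the derivative of the functional in $x_i$ is
$$n^{-1}\Big(\mu\int uK(\cdot-x_i)-u(x_i)\Big).$$
Its first part cancels the linear contribution of departures. The remaining linear terms add up to $n\big(\int u-\sum v_iu(x_i)\big)$.

For $N>0$, integration by parts on each gap gives
$$
n\Big(\int u-\sum y_iu(x_i)\Big)=\int Su'+\frac n2\sum y_i\big(u(x_i+)-u(x_i-)\big),
$$
where $u'$ is the derivative inside the gaps. There $Q'=-\mu Q$, and $Q$ jumps by $1/n$ at each vehicle. The three formulas follow. ∎

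**Lemma 2 (Bounds on Gaps).** For every $T$, all large $n$ and all stopping times $\tau\le T$,
$$
EM_\tau^2+E\int_0^T\Big(M\int S+(M+1/n)^{-1/2}+\|F\|_2^2\Big)dt\le C .
$$

*Proof.* Take $g=1$ in (7). By (2), (5) and Young's inequality,
$$\mathcal A\int Q^2\le-cM\int S+C(1+M^2).$$
Gronwall's inequality and optional stopping bound $EM_\tau^2$ and $E\int_0^TM\int S\,dt$.

The mass jumps by $1/n$ at rate $n^2\mu$, and by $-1/n$ at rate $n^2\mu(1_{N>0}+n^{-1}\int F)$. Therefore
$$
\mathcal AM^{3/2}\ge c(M+1/n)^{-1/2}-CM^{1/2}\|F\|_2 .
$$
By (5), $M^{1/2}\|F\|_2\le C(1+M^2+M\int S)$. This bounds the second integrand.

Finally, for $M>0$ we have $(\int S)^{1/3}\le M\int S+M^{-1/2}$. Together with (5), this bounds the third. ∎

**Lemma 3 (Energy Estimate).** For every $T$ and all small $\varepsilon$,
$$
\limsup_{n\to\infty}E\int_0^T\Big(2\int S\rho_\varepsilon-1_{N>0}\Big)dt\le C\varepsilon\log(1/\varepsilon).
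$$

*Proof.* The tail of a Gaussian of standard deviation $\varepsilon$ is at most $C\varepsilon$ times its density. Since $|\partial_xQ|\le\rho+\mu Q$, it follows that at every point
$$
|Q-Q_\varepsilon|\le C\varepsilon(\rho_\varepsilon+M). \tag{9}
$$
In particular, $|\int Q(Q_\varepsilon-Q)|\le C\varepsilon M^2$. Subtracting (7) with $g=1$ from (8) gives
$$
\begin{aligned}
\mathcal A\int Q(Q_\varepsilon-Q)={}&2\int S\rho_\varepsilon-1_{N>0}+2\mu\int S(Q-Q_\varepsilon)\\
&+2\sum y_iF_i(Q-Q_\varepsilon)(x_i)+O(\varepsilon).
\end{aligned}
$$
By (9), the term containing $\mu$ is bounded by $C\varepsilon(\int S\rho_\varepsilon+M\int S)$.

For the sum, use (9), (3), the second bound in (4), and $\rho_\varepsilon\le CM/\varepsilon$. They bound it by
$$
C\varepsilon\log(1/\varepsilon)\Big(M+\sum y_i\rho_\varepsilon(x_i)\Big)+C\varepsilon M\Big(M+\int S\Big).
$$
Moreover, $\sum y_i\rho_\varepsilon(x_i)\le M+C\varepsilon^{-2}n^{-1}M\int S$.

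Now integrate in time, take expectations and apply Lemma 2. For small $\varepsilon$, the term $C\varepsilon\int S\rho_\varepsilon$ is absorbed into the left side at a cost $O(\varepsilon)$. ∎

**Lemma 4 (Tightness).** The processes $\rho^n$ are tight in $D([0,\infty),\mathcal M)$, with continuous limit points. Also $\sum y_i^2\to0$ in $L^1([0,T]\times\Omega)$. The martingale parts of $\langle w,\rho^n\rangle$, for smooth $w$, converge jointly to $\sqrt{2\mu}B(w)$.

*Proof.* By Lemma 2 we may stop when $M$ exceeds a fixed level $k$. Measures of bounded mass form a compact set, which is metrized by the $L^2$ distance between the corresponding functions $Q$.

Fix a bounded stopping time $\tau$ and $\kappa\in(0,1)$. Put $\hat Q=(Q_\tau)_\varepsilon+\kappa$ and $g=1/\hat Q$. By (2), $g'-\mu g\le0$. Hence (6) and (7) give, after time $\tau$,
$$
\mathcal A\int\frac{(Q-\hat Q)^2}{\hat Q}=\mathcal A\Big(\int gQ^2-2\int Q\Big)\le\frac C\kappa(1+\|F\|_2).
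$$
Apply Lemma 2 and let $\varepsilon\to0$. For $h<1$ this yields
$$E\|Q_{\tau+h}-Q_\tau\|_2^2\le C(\kappa+h^{1/2}/\kappa).$$
The choice $\kappa=h^{1/4}$ verifies Aldous's criterion [1]. Limit points are continuous because the jumps are $O(1/n)$.

Next, $\sum y_i^2\le1_{M\le\delta}+2M\int S/(n\delta)$. By Lemma 2, the mean time spent in $\{M\le\delta\}$ is at most $C(\delta+1/n)^{1/2}$. So $\sum y_i^2$ and $1_{N=0}$ tend to zero in $L^1$.

The bracket of the martingale part of $\langle w,\rho^n\rangle$ has rate $\mu\int w^2+\mu\sum v_iw(x_i)^2$, which therefore tends to $2\mu\int w^2$ in $L^1$. The martingale central limit theorem [7, Theorem 7.1.4] completes the proof. ∎

## 4 Properties of the Limit Equation

### 4.1 Identification of Limit Points

By Lemmas 2 and 4 and Skorokhod's representation, every subsequence has a further subsequence along which, almost surely:

- $\rho^n\to\rho$ locally uniformly, and the martingales of Lemma 4 converge for all Fourier modes;
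- the measures $2M^nS^n\,dx\,dt$ converge vaguely;
- $F^n\to F$ weakly in $L^2_{\rm loc}$, and $\sum y_i^2\to0$ in $L^1_{\rm loc}$.

For $F^n$, apply the representation in $H^{-1}_{\rm loc}$ jointly with the local $L^2$ norms. The martingale property passes to the limit, so $B$ is a cylindrical Brownian motion for the filtration generated by all the limits. By Lemma 2, $\mathcal O$ has full Lebesgue measure.

On $\mathcal O\times\mathbb T$ we can divide by $M$, so $2S^n\,dx\,dt$ converges vaguely there to a measure $Y$. Passing to the limit in (6) gives

$$
dQ=-F\,dt-\tfrac12\partial_xY(dt)+dZ\qquad\text{on }\mathcal O. \tag{10}
$$

Here we used $|\sum y_iF_iw(x_i)-\int F^nw|\le C\|F^n\|_2(\sum y_i^2)^{1/2}$.

**Proposition 1.** Every such limit $\rho$ is a solution of (1).

*Proof.* Write $\rho_t=r_t\,dx+\rho_t^s$, with $\rho^s_t$ singular.

*Step 1: a lower bound on $Y$.* Let $g>0$ and $\chi\ge0$ be smooth functions of $(t,x)$, with $\chi$ compactly supported in $\mathcal O\times\mathbb T$. Let $g_i,\chi_i$ be their minima over the closed $i$-th gap. Then
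$$
y_i\chi_iH(\rho_i,g_i)=\frac{\chi_i}{ng_i}+ny_i^2\chi_ig_i-2y_i\chi_i .
$$
The middle term is at most the integral of $2S^n\chi g$ over the gap. Summing and passing to the limit gives

$$
0\le\limsup_n\int_0^\infty\sum y_i\chi_iH(\rho_i,g_i)\,dt\le\iint\chi\Big(\frac{\rho_t(dx)\,dt}{g}+g\,dY-2\,dx\,dt\Big). \tag{11}
$$

Take $g$ to be a rational constant and compare absolutely continuous parts. This gives $r/g+gY_{\rm ac}\ge2$ a.e., for all such $g$. Hence $r>0$ a.e. and $Y\ge dx\,dt/r$.

*Step 2: energy and absolute continuity.* Lemma 3 and Fatou's lemma give

$$
E\Big[\iint_{t<T}\rho_\varepsilon\,dY-T\Big]\le C\varepsilon\log(1/\varepsilon). \tag{12}
$$

By Step 1, the measure $\rho_\varepsilon Y_\varepsilon$ dominates $r_\varepsilon(1/r)_\varepsilon\,dx\,dt$, and hence $dx\,dt$. Its mass is $\iint\rho_{\sqrt2\varepsilon}\,dY$. Therefore

$$
\rho_\varepsilon Y_\varepsilon\to dx\,dt\quad\text{in total variation on }\{t<T\},\text{ in probability.} \tag{13}
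$$

Let $\nu=P(d\omega)\,dt\,\rho^s_t(dx)$ on $\{t<T\}$, with total mass $|\nu|$. By symmetry of the Gaussian kernel, $\int r_\varepsilon/r\ge1$. So (12) implies
$$\int(1/r)_\varepsilon\,d\nu\le C\varepsilon\log(1/\varepsilon).$$
For $\varepsilon=2^{-j}$, put $m_j(t,x)=\int_{x+\varepsilon}^{x+2\varepsilon}r_t$. The Cauchy–Schwarz inequality gives $(1/r)_\varepsilon\ge c\varepsilon/m_j$. Thus $\int m_j^{-1}d\nu\le Cj$ for large $j$, and so
$$|\nu|^2\le Cj\int m_j\,d\nu.$$
But $\sum_j\int m_j\,d\nu\le E\int_0^TM^2dt<\infty$, while $\sum_j1/j=\infty$. Hence $\nu=0$. From now on we write $\rho$ for $r$.

*Step 3: $Y=dx\,dt/\rho$.* Put $Y'=Y-dx\,dt/\rho\ge0$. Fix a rational $t_0<T$ and an integer $k$. Let $I=(t_0,\tau]$, where $\tau$ is the first time from $t_0$ at which $M\notin(1/k,k)$, capped at $T$. These intervals cover $\mathcal O\setminus\{0\}$, so it suffices to show that $Y'$ vanishes on $I\times\mathbb T$.

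For $0<\delta<\min(1,e^\mu-1)$, let $G(u)=(\delta-u)_+^3/(3\delta^2)$. Then $G(0)=\delta/3$, $G'(0)=-1$ and $\int_0^\infty G''=1$. The function $h(x)=e^{\mu x}Q(x)$ is nondecreasing on $\mathbb R$, with $h'=e^{\mu x}\rho$ and $h(x+1)=e^\mu h(x)$. Define

$$
\Phi(Q)=\int_0^1\!\!\int_x^{\infty}e^{-\mu(x+x')}\Lambda\big(h(x),h(x')\big)\,dx'\,dx,\qquad\Lambda(a,b)=a^2G(b/a-1).
$$

Write $z=x'-x$ and $u=h(x')/h(x)-1$. The integrand is invariant under $(x,x')\mapsto(x+1,x'+1)$. It vanishes unless $u\le\delta$, which forces $z<1$. Direct differentiation gives

$$
\Lambda_1=2aG-bG',\qquad\Lambda_2=aG',\qquad(\Lambda_1-\Lambda_2)(a,a)=2a(1+\delta/3).
$$

Moreover, each of $\Lambda_{11}$, $-\Lambda_{12}$ and $\Lambda_{22}$ equals $G''(u)+O(1_{u\le\delta})$.

Apply Itô's formula to $\Phi(Q_\varepsilon)$, using the mollified form of (10). The $Y$ term is
$$
-\tfrac12\iint\big[e^{-\mu x'}\Lambda_1\,\partial_xY_\varepsilon(x)+e^{-\mu x}\Lambda_2\,\partial_xY_\varepsilon(x')\big].
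$$
Integrate the first part by parts in $x$, and the second in $x'$. Including the boundary terms on the diagonal, we get
$$
-(1+\delta/3)\int Q_\varepsilon Y_\varepsilon+\tfrac12\iint\big[e^{-\mu z}\Lambda_{11}\,(\rho_\varepsilon Y_\varepsilon)(x)+e^{\mu z}\Lambda_{22}\,(\rho_\varepsilon Y_\varepsilon)(x')\big].
$$

Now let $\varepsilon\to0$ with $\delta$ fixed. The coefficients are bounded and converge a.e. By (13), we may replace $\rho_\varepsilon Y_\varepsilon$ by Lebesgue measure. The rate of the Itô correction tends to
$$
\tfrac12\iint\big[\Xi(0)(e^{-\mu z}\Lambda_{11}+e^{\mu z}\Lambda_{22})+2\,\Xi(z)\Lambda_{12}\big].
$$
Also, $\iint Q_\varepsilon Y_\varepsilon=\iint Q_{\sqrt2\varepsilon}\,dY$, and $Q_{\sqrt2\varepsilon}\ge c$ on $I$. We obtain

$$
\int_I\int\frac Q\rho\,dx\,dt+c\,Y'(I\times\mathbb T)\le\int_I\iint G''(u)\,J(z)\,dz\,dx\,dt+R_\delta . \tag{14}
$$

Here $J(z)=(1+\Xi(0))\cosh\mu z-\Xi(z)$ is continuous, with $J(0)=1$.

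To describe $R_\delta$, let $e_\delta(t)$ be the area of $\{(x,z):u\le\delta\}$. The remainder consists of:

- the endpoint values of $\Phi$, which are $O(\delta)$;
- a term bounded by $C\int_I(e_\delta+\|F\|_2e_\delta^{1/2})\,dt$;
- a martingale with bracket at most $C\int_Ie_\delta^2\,dt$.

For a.e. $t$, $h$ is strictly increasing. So $\sup\{z:u(x,z)\le\delta\text{ for some }x\}\to0$ as $\delta\to0$. Hence $R_\delta\to0$ in probability. For such $t$, also $J\to1$ uniformly on $\{u\le\delta\}$.

It remains to bound the main term. For a.e. $t$, the function $\sigma=\log h$ is absolutely continuous, with $\sigma'=\rho/Q>0$ a.e. It carries $dx$ to a $\mu$-periodic density $p$, with $p(\sigma(x))=Q(x)/\rho(x)$. By the Cauchy–Schwarz inequality,
$$
\iint G''(u)\,dz\,dx=\int_0^\infty G''(e^v-1)\int_0^\mu p(\sigma)p(\sigma+v)\,d\sigma\,dv\le\int_0^\mu p^2=\int\frac Q\rho\,dx .
$$
The right side is integrable over $I$, by Step 1. Letting $\delta\to0$ in (14) gives $Y'(I\times\mathbb T)=0$.

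*Step 4: $F=f(\rho)$.* For $\chi$ supported in $t>0$, the right side of (11) is now $\iint\chi H(\rho,g)$. We can make it arbitrarily small by truncating $\rho$ above and below and then smoothing. So the step function equal to $\rho_i$ on the $i$-th gap converges to $\rho$ locally in measure. Hence $F^n\to f(\rho)$ locally in measure, and $F=f(\rho)$.

Steps 1 and 2 give (a). Equation (10) gives (b), including at time zero by continuity, and (13) gives (c). ∎

### 4.2 Uniqueness

**Proposition 2.** Let $\rho$ and $\tilde\rho$ be solutions with the same filtration and the same noise.

1. If both are absorbed and $\rho_0=\tilde\rho_0$, then $\rho=\tilde\rho$.
2. If $f\equiv\theta$, then $\|Q-\tilde Q\|_1$ is nonincreasing on every interval on which both masses are positive. Two reflected solutions with the same initial state coincide.

*Proof.* Localize as in Step 3, so that both masses stay in $[1/k,k]$. Put $q=Q/\tilde Q$. For a smooth convex function $\beta$, let
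$$\Delta=\int\tilde Q\,\beta(q),\qquad b(q)=\beta(q)+(1-q)\beta'(q).$$
We claim that

$$
\begin{aligned}
d\Delta\le{}&\int\frac{\beta''(q)}{2\tilde Q}\Big[(1+\Xi(0))(1-q)^2-qH(\rho,\tilde\rho)\Big]dx\,dt\\
&-\int\Big[\beta'(q)\big(f(\rho)-f(\tilde\rho)\big)+b(q)f(\tilde\rho)\Big]dx\,dt+\int b(q)\,dZ\,dx .
\end{aligned} \tag{15}
$$

To prove this, apply Itô's formula with $Q_\varepsilon,\tilde Q_\varepsilon$ in place of $Q,\tilde Q$. The partial derivatives of $\tilde Q\beta(Q/\tilde Q)$ are $\beta'$ and $\beta-q\beta'$. They give the second line of (15), and the Itô correction gives the term containing $\Xi(0)$.

By (2), $\partial_xq=(\rho_\varepsilon-q\tilde\rho_\varepsilon)/\tilde Q_\varepsilon$, in which the terms containing $\mu$ have canceled. With $Y=1/\rho$ and $\tilde Y=1/\tilde\rho$, the diffusion terms therefore contribute
$$
\int\frac{\beta''(q)}{2\tilde Q_\varepsilon}\,(Y_\varepsilon-q\tilde Y_\varepsilon)(\rho_\varepsilon-q\tilde\rho_\varepsilon)\,dx .
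$$
Since $Y_\varepsilon\ge1/\rho_\varepsilon$ and $\tilde Y_\varepsilon\ge1/\tilde\rho_\varepsilon$, the product of the two brackets is at most
$$
(1-q)^2-qH(\rho_\varepsilon,\tilde\rho_\varepsilon)+(\rho_\varepsilon Y_\varepsilon-1)+q^2(\tilde\rho_\varepsilon\tilde Y_\varepsilon-1).
$$
As $\varepsilon\to0$, the last two terms vanish by (c), and Fatou's lemma applies to $H$. This proves (15) between any two times. In particular, $\Delta$ is a continuous semimartingale.

*Part 1.* Take $\beta=(q-1)^2$, so that $b=-\beta$. Since $|f(\rho)-f(\tilde\rho)|\le CH(\rho,\tilde\rho)^{1/2}$, the term containing $\beta'$ is absorbed by the $H$ term, at a cost $C\Delta$.

For $\kappa\in(0,1)$ put $L=\log\big(C_1/(\Delta+\kappa)\big)$, with $C_1$ so large that $L\ge1$. The second bound in (4) for $f$, with $\varepsilon=e^{-L}$, gives
$$
\int|b(q)f(\tilde\rho)|\le C(\Delta+\kappa)\Big(L+\int1/\tilde\rho\Big).
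$$
The martingale in (15) has bracket rate at most $C\Delta^2$. By Itô's formula and convexity of $-\log$,
$$
dL\ge-C\Big(L+\int1/\tilde\rho\Big)dt-d\mathcal N,
$$
where $\mathcal N$ is a martingale whose bracket rate is bounded uniformly in $\kappa$.

Since $L_0=\log(C_1/\kappa)$, multiplying by $e^{Ct}$ and integrating shows that $L_{t\wedge\tau}\to\infty$ in probability as $\kappa\to0$. Thus $\Delta_{t\wedge\tau}=0$. Now let $k,T\to\infty$.

*Part 2.* In the manner of Yamada and Watanabe [17], smooth the absolute value by taking $\beta=\sqrt{(q-1)^2+\kappa^2}-\kappa$. Then $\beta''(q)(1-q)^2\le\kappa$ and $|b|\le\kappa$. Letting $\kappa\to0$ in (15) gives the monotonicity.

Two reflected solutions with the same initial state have the same mass $M$. The continuous function $\|Q-\tilde Q\|_1$ vanishes at time zero and whenever $M=0$. It is nonincreasing on each component of $\mathcal O$. So it vanishes identically. ∎

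## 5 Heavy Traffic Analysis

### 5.1 The Critical Window around $m=1$

Let $\zeta^n=\inf\{t:M^n_t=0\}$, so that $n^2\zeta^n$ is the duration of the first busy period.

**Theorem 1.** Assume uniform arrivals, exponential travel distances and the scaling of Section 2.2, with $\rho_0\ne0$. Then (1) has a pathwise unique absorbed solution $\rho$ starting from $\rho_0$, and it is adapted to $B$. Moreover,
$$
\big(\rho^n_{\cdot\wedge\zeta^n},\,\zeta^n\big)\Rightarrow(\rho,\zeta)\qquad\text{in }D([0,\infty),\mathcal M)\times[0,\infty].
$$
Before $\zeta$, the limiting queue length satisfies $dM=-\mu\int f(\rho)\,dx\,dt+\sqrt{2\mu}\,dB(1)$.

*Proof.* Take a subsequence as in Section 4.1. By (6) with $w=\mu$,
$$M^n_t=X^n_t+\mu n\int_0^t1_{N=0}\,ds,$$
where $X^n$ converges locally uniformly to
$$
X_t=M_0-\mu\int_0^t\!\!\int F\,dx\,ds+\sqrt{2\mu}B_t(1).
$$
The times $\zeta^n$ and $\zeta$ are the first zeros of $X^n$ and $X$, and $\liminf\zeta^n\ge\zeta$.

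Suppose $\zeta<\infty$. Since $F\in L^2_{\rm loc}$, the drift of $X$ over $[\zeta,\zeta+h]$ is $o(h^{1/2})$. By the law of the iterated logarithm, $X$ takes negative values immediately after $\zeta$. Hence $\zeta^n\to\zeta$.

By Proposition 1, the stopped limit is an absorbed solution. Proposition 2 and (A1) show that it is adapted to $B$, and that its law does not depend on the subsequence. The formula for $M$ is (b) with $w=1$. ∎

### 5.2 Linear Case: $m=1$

**Theorem 2.** In the setting of Section 2.2, let $f\equiv\theta$, and let $\rho_0\in\mathcal M$ be arbitrary. Then (1) has a pathwise unique reflected solution $\rho$ starting from $\rho_0$, and $\rho^n\Rightarrow\rho$ in $D([0,\infty),\mathcal M)$.

If $\theta>0$, the stationary laws $\pi^n$ of $\rho^n$ converge weakly to a law $\pi$. The law of the reflected solution started from zero converges to $\pi$ in total variation as $t\to\infty$.

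*Proof.* In the preceding decomposition, $M^n$ is the Skorokhod reflection of $X^n$, and now $F=\theta$. The reflection map is continuous, so every limit point is a reflected solution. Proposition 2 and (A1) give the first assertion.

For $\theta>0$, the queue length is that of an M/M/1 queue with load $e^{-\theta/n}$, so the laws $\pi^n$ are tight. Couple a stationary system and an initially empty one through common arrival and departure clocks. Both are empty when the stationary one first empties, and we let them agree from then on.

Let $\delta(t)$ be the upper limit, as $n\to\infty$, of the probability that this takes scaled time more than $t$. Then $\delta(t)\to0$, because the limiting Brownian motion has negative drift. Total variation is weakly lower semicontinuous. So every limit point of $\pi^n$ lies within $\delta(t)$ of the law of $\rho_t$ started from zero. Let $t\to\infty$. ∎

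**Corollary 1 (No State Space Collapse).** Let $\rho$ be a solution of (1), and let $w_1,\dots,w_j$ be linearly independent smooth functions. For every Lebesgue null set in $\mathbb R^j$, the vector $(\langle w_i,\rho_t\rangle)_{i\le j}$ almost surely avoids that set for a.e. $t\in\mathcal O$. Under $\pi$, this vector has a density.

*Proof.* On each localizing interval, the vector is an Itô process with integrable drift and a constant nonsingular diffusion matrix. Change time with the clock $\int(1+|\text{drift}|)\,dt$. The coefficients become bounded and the diffusion matrix stays nonsingular, so (A2) applies. The statement about $\pi$ follows from the total variation convergence in Theorem 2. ∎

Since $j$ is arbitrary, the density spends zero busy time in any given smooth finite-dimensional family of profiles.

### 5.3 Queue Length for General Travel Distances

We now take $V(y)=y$ and any distribution $\psi$ on $(0,R]$, with mean $\bar\psi$. Let $\lambda=(1-\theta/n)/\bar\psi$, and start with an empty road. In this subsection, time and vehicle counts are not rescaled.

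Let $d\sim\psi$, and let $U$ have density $P(d>u)/\bar\psi$. We write $\mathsf E$ for expectation over $d$ or $U$ alone, and put $\bar e=\mathsf EU=\mathsf Ed^2/(2\bar\psi)$.

The speeds add up to one, so the total remaining distance $W$ is the workload of an M/G/1 queue [16]. Fix $T$ and $k$. We work on the event $\sup_{t\le n^2T}W_t\le kn$, whose probability is close to one for large $k$ by (A3). Constants may depend on $k$, and $o(\cdot)$ is meant in probability.

Lift the system periodically to $\mathbb R$, and define:

- $Q(z,t)$, the number of vehicles present with position $<z<$ destination;
- $D_t$, the counting measure of the destinations of the vehicles present;
- $s(z)$, the distance from $z$ to the next vehicle.

Then $\int_0^1Q\,dz=W$ and $D([0,1))=N$.

For a point $(z,t)$, define a curve $\Gamma$ backward in time from $\Gamma(t)=z$. It rests until a vehicle is at its position. It then follows that vehicle back to its entry, rests again, and so on. The curve is continuous and nondecreasing. Since vehicles never meet, a vehicle is strictly behind $\Gamma$ either throughout its life before $t$ or not at all.

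Define the travel time
$$
A(v)=A(v;z,t)=\operatorname{Leb}\{\tau\in[0,t]:\Gamma(\tau)>z-v\},
$$
which is zero for $v\le0$.

**Lemma 5 (Travel Times).** Fix $\varepsilon\in(0,1)$. Outside an event of vanishing probability, uniformly in $z$, $v$ and $t\le n^2T$, we have $A(v+1)-A(v)\le Cn$ and

$$
Q(z,t)=\mathsf EA(U)+o(n), \tag{16}
$$

$$
D_t[z,z+\varepsilon)\ge\lambda\varepsilon\,\mathsf EA(d-\varepsilon)-o(n),\qquad D_t[z-\varepsilon,z)\le\lambda\varepsilon\,\mathsf EA(d+\varepsilon)+o(n). \tag{17}
$$

*Proof.* Represent each travel distance by a uniform quantile. Consider boxes in (time, location, quantile) of duration at most $n\log n$, before time $n^2T$. By Chernoff's bound and a union bound over a grid, with probability tending to one, all their arrival counts are within $n^{2/3}$ of their means.

Choose $r_0\in(0,1)$ with $P(d\ge3r_0)>0$. Suppose $\Gamma$ stays in $(u-r_0,u]$ for a time $C_0n$. Consider the vehicles that enter $(u-2r_0,u-r_0]$ during that time with $d\ge3r_0$. They stay behind $\Gamma$, so each still has at least $r_0$ to travel at the end. For large $C_0$, this contradicts $W\le kn$. The first bound follows.

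A vehicle entering at $z-v$ is behind $\Gamma$ exactly when it entered during the last $A(v)$ time units. For $|z'-z|\le1$, the number of vehicles that entered behind $\Gamma$ with destination beyond $z'$ is therefore
$$
\lambda\,\mathsf E\int_{-\infty}^{d+z-z'}A(v)\,dv+o(n).
$$
To justify this, cut the entry locations into short intervals and use the box estimate. The Riemann sum errors are uniformly small, because $A/n$ and the tail of $\psi$ are monotone and bounded on the relevant range.

The case $z'=z$ gives (16). All vehicles behind $\Gamma$ with destination beyond $z$ are still present, and all present vehicles with destination before $z$ are behind $\Gamma$. Taking differences in $z'$ gives (17). ∎

It follows that $D_t(I)\le Cn|I|+o(n)$ for intervals $I$. So $N$, $\sup Q$ and the variation of $Q$ on $\mathbb T$ are $O(n)$. Since $\int_0^dA\le RA(d-\varepsilon)+C\varepsilon n$, we also have

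$$
Q(z,t)\le(R/\varepsilon)\,D_t[z,z+\varepsilon)+C\varepsilon n+o(n). \tag{18}
$$

**Lemma 6 (Slow Variation).** Let $t$ be uniform on $[0,n^2T]$ and independent of the queue. For every fixed $\ell$,
$$\sup_{t-\ell n\le\tau\le t}\|Q(\cdot,\tau)-Q(\cdot,t)\|_1=o(n).$$

*Proof.* As a function of $z$, $Q$ jumps by $+1$ at vehicles and by $-1$ at destinations. An arrival adds a function whose mean is $\bar\psi$ at every point. Stop when $W$ exceeds $kn$. The integration by parts in Lemma 1 shows that, for smooth $g$, the drift of $\int gQ^2$ is

$$
2\int sg'Q-2\int sg\,dD-\frac{2\theta}n\int gQ+O(1). \tag{19}
$$

The third term is also $O(1)$, and the martingale part has bracket rate $O(n^2)$. Taking $g=1$ gives
$$E\int_0^{n^2T}\!\!\int s\,dD\,d\tau\le Cn^2 .$$
So the integral of $\int s\,dD$ over $[t-\ell n,t]$ has mean $O(n)$.

For $z'\in[z,z+\varepsilon)$ we have $s(z)\le s(z')+\varepsilon$. Hence (18) gives
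$$\int sQ\le R\int s\,dD+C\varepsilon n+o(n).$$
Since $\varepsilon$ is arbitrary, (19) and Doob's inequality show that $\int gQ^2$ oscillates by $o(n^2)$ on $[t-\ell n,t]$.

The nonnegative functions $Q/n$ are uniformly bounded and have uniformly bounded variation. So they lie in a compact subset of $L^1$, on which the functionals $\int gQ^2$ are continuous and separate points. The lemma follows. ∎

**Theorem 3.** Consider the linear HTQ with uniform arrivals, any travel distance distribution on $(0,R]$, and $\lambda\bar\psi=1-\theta/n$. If the road is initially empty, then for every $T$,
$$
\int_0^T\frac1n\big|N(n^2t)-W(n^2t)/\bar e\big|\,dt\to0\qquad\text{in probability.}
$$
Consequently, $N(n^2\cdot)/n$ converges in law in $L^1[0,T]$ to reflected Brownian motion with drift $-\theta/\bar e$ and variance $2/\bar e$. If $\theta>0$, then in steady state $(1-\lambda\bar\psi)N$ converges to an exponential law of mean one.

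*Proof.* Since $N$ and $W$ are $O(n)$, it suffices for the first assertion to show that $N_t-W_t/\bar e=o(n)$ at a uniform time $t$.

Fix $v\ge0$ and put $\tau_v=t-A(v;z,t)$. With probability tending to one, $\tau_v>0$ for all $z$. The backward curve from $(z-v,\tau_v)$ is then a restriction of $\Gamma$. Applying (16) at that point gives

$$
Q(z-v,\tau_v)=\mathsf EA(v+U)-A(v)+o(n). \tag{20}
$$

For $x<x'$ we have $Q(x')\ge Q(x)-D[x,x']$. So, up to $C\varepsilon n+o(n)$, $Q(x,\tau)$ lies between its averages over $[x-\varepsilon,x]$ and $[x,x+\varepsilon]$. By Lemma 6, these averages may be taken at time $t$. Hence the integral of the left side of (20) over $z\in[0,1]$ is $W_t+o(n)$.

With $a_n(v)=n^{-1}\int_0^1A(v;z,t)\,dz$, we obtain
$$
\mathsf Ea_n(v+U)-a_n(v)=W_t/n+o(1).
$$
The error is bounded, so it also tends to zero in $L^1_{\rm loc}(dv)$, in probability.

Pass to a subsequence along which the errors tend to zero almost surely. By Helly's theorem, consider any limit $(a,w)$ of $(a_n,W_t/n)$. The function $b(v)=a(v)-wv/\bar e$ has $b(0)=0$ and uniformly bounded oscillation on unit intervals. It satisfies
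$$
\mathsf Eb(v+U)=b(v)\qquad\text{for }v=0\text{ and a.e. }v>0.
$$

Run a random walk with steps distributed as $U$, starting from such a $v$. Since $U$ has a density, $b$ evaluated along the walk is a martingale. Stop it at the first passage above a level $\ell$. By (A4), the overshoot laws from $v$ and from $0$ approach each other in total variation as $\ell\to\infty$. Hence $b(v)=0$. By monotonicity, $a(v)=wv/\bar e$ for all $v\ge0$.

Integrating (17) over $z$ gives
$$
\lambda\,\mathsf Ea_n(d-\varepsilon)-o(1)\le N_t/n\le\lambda\,\mathsf Ea_n(d+\varepsilon)+o(1).
$$
Letting $n\to\infty$ and then $\varepsilon\to0$ yields $N_t/n\to w/\bar e$. This proves the first assertion, and (A3) gives the second.

For $\theta>0$, the stationary system empties within a time of order $n^2$ in probability, by (A3). It then evolves as a system started empty. By stationarity, $E\min(1,|N-W/\bar e|/n)$ equals its time average over $[0,n^2T]$. This average tends to zero as $n\to\infty$ and then $T\to\infty$. The stationary limit in (A3) completes the proof. ∎

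**Remark 2.** The reflected Brownian motion in Theorem 3 is the one obtained for the M/G/1 PS queue in [8, 14].

## 6 Conclusions

For uniform arrivals and exponential travel distances, we identified the diffusion limit of the HTQ as the stochastic LWR equation (1), and proved that it has a unique solution in the sense of Definition 1. The limit retains infinitely many spatial degrees of freedom. For linear car following and bounded travel distances, the queue length nevertheless has the PS limit.

Several cases are not covered. For nonconstant $f$, every limit point solves (1) on all its busy periods, but we have proved uniqueness only on the first. For non-exponential travel distances we have not identified the limiting density, and Theorem 3 does not give convergence uniformly in time. Nonuniform arrivals can create bottlenecks, and we expect a different limit there.

## 7 Appendix

We use the following standard results.

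**(A1) Yamada–Watanabe principle** [13, 17]. Suppose solutions are defined by constraints on the joint law of a process and a Brownian noise, the process being adapted to a filtration for which the noise is Brownian. Then weak existence and pathwise uniqueness imply uniqueness in law, and the solution is adapted to the noise.

**(A2) Krylov's estimate** [12, Chapter 2]. Let $X$ be an Itô process in $\mathbb R^j$ with bounded drift and bounded diffusion matrix $a_t$. For every Lebesgue null Borel set $E_0$ and every $T$,
$$E\int_0^T(\det a_t)^{1/(j+1)}\,1_{E_0}(X_t)\,dt=0.$$

**(A3) M/G/1 workload in heavy traffic** (Donsker's theorem and Kingman's limit; see [2, Chapter X]). In the setting of Section 5.3, suppose $W(0)/n$ converges in law. Then $W(n^2\cdot)/n$ converges to reflected Brownian motion with drift $-\theta$ and variance $2\bar e$. For $\theta>0$, the stationary $W/n$ converges to an exponential law of mean $\bar e/\theta$.

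**(A4) Renewal theorem** [2, Chapter VI]. Consider a random walk whose steps are positive and have a density and a finite mean. As $\ell\to\infty$, its overshoot above $\ell$ converges in total variation to a law that does not depend on the starting point.
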